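\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rx}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\dev}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\spt}{\mathrm{spt}}

\begin{document}

\begin{center}
{\Large\bf A short proof of stochastic Lipschitz continuity for losses\\[.3ex]
with several linear indices or with hidden covariates}\\[1em]
Short title: A short proof of stochastic Lipschitz continuity\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chi proved that a centered empirical loss is, with high probability, Lipschitz in the $\ell_1$ norm with a coefficient of order $\sqrt{N\ln p}$, both when the loss depends on several linear forms in the parameter and when the covariates are hidden. We obtain these theorems from one comparison inequality, proved in a few lines by evaluating a process at its maximizer and at an independent copy of the maximizer. No symmetrization or contraction theorem is needed, and the only result quoted is McDiarmid's inequality. The constants improve, and one that is misscaled in the original statement is corrected. Short proofs of Chi's Rademacher comparison theorems and Lasso error bound are also given.
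\end{abstract}

\section{Introduction}

Error bounds for the Lasso rest on choosing a penalty that dominates the random part of the loss \cite{BRT,vdG08}. If $L(u)$ is the total loss of $N$ independent observations at $u\in D\subset\R^p$, the quantity to be dominated is
\begin{equation}\label{eq:coef}
\sup_{u\ne v\in D}\frac{|(L(u)-\E L(u))-(L(v)-\E L(v))|}{\norm{u-v}_1}.
\end{equation}
In \cite{Chi0,Chi}, a tail bound for \eqref{eq:coef} is called stochastic Lipschitz continuity, and is called local if $v$ is held fixed. The main result of \cite{Chi}, Theorem 3.1 there together with its global form, Theorem 3.2, gives such a bound for $L(u)=\sum_{i\le N}\gamma_i(Z_iu,Y_i)$, where the $Z_i$ are $k\times p$ matrices. It also bounds the remainder in the first order expansion of $L-\E L$. Our purpose is to give a short proof of this result.

The original proof expands the loss in difference quotients and symmetrizes. It then splits each quotient by inclusion--exclusion into functions that vanish on the coordinate hyperplanes, treats these by extending the case analysis of Ledoux and Talagrand \cite[Theorem 4.12]{LT}, and applies the concentration inequality of Klein and Rio. Later work has supplied other tools for the contraction step. Van de Geer \cite{vdG13} obtained a multivariate contraction inequality from the majorizing measure theorem. Maurer \cite{Maurer}, extending an argument of Meir and Zhang \cite{MZ}, gave an elementary one, which Foster, Sekhari and Sridharan \cite{FSS} applied to uniform convergence of gradients. The shortest route to Chi's theorem that we can assemble from these works consists of symmetrization, Khintchine's inequality, Maurer's contraction inequality, a maximal inequality and concentration.

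We replace the first three steps by a single one, Theorem \ref{thm:compare}, whose proof is no longer than that of the contraction step alone. The observation behind it is that the centering term at the maximizer $\tau$ of a process has the same mean as the uncentered process at an independent copy $\tau'$. The centered process at its maximizer is thus, on average, an increment, and the Lipschitz hypothesis applies to it directly. Moreover, the hypothesis is needed only as a conditional expectation given the data. A hidden covariate may therefore appear in it, and the hidden variable model, which takes a long separate argument in \cite{Chi}, is covered by the quotient rule.

The closest earlier argument is Maurer's. From \cite{Maurer,MZ} we take the replacement of one summand at a time and the two point inequality \eqref{eq:two}. As in \cite{FSS}, we work with gradients. Exchanging an observation with an independent copy inside an optimizer is familiar from the study of algorithmic stability \cite{BE}. For sums with scalar random coefficients, a different way to avoid symmetrization is given in \cite{KC}.

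Section \ref{sec:compare} contains the comparison inequality and Section \ref{sec:lip} the main theorem. The complete proof of the latter consists of Theorem \ref{thm:compare} and Sections \ref{sec:prelim} and \ref{sec:proof}. One constant in Chi's remainder bound has to be rescaled when all entries of the design are less than 1 in absolute value. The Appendix shows that the bound is false without this change. The remaining theorems of \cite{Chi} are not needed for the main one, but they too have short proofs. These are given in Theorem \ref{thm:rad} for Rademacher sums, in Section \ref{sec:lasso} for the Lasso, and in Section \ref{sec:hidden} for hidden covariates.

\subsection{Notation}
As in \cite{Chi}, $\dev{\xi}=\xi-\E\xi$. The symbols $\rx_i$, $\rx_{ij}$ stand for uniform random signs, independent of one another and of the data. For a vector $u$, $\spt(u)$ is its support, and $\pi_Ju$ is $u$ with the coordinates outside $J$ set to 0. Index sets are nonempty. Random functions $f(u)=f(u,Y)$ are measurable in $Y$ and continuous in $u$, so their suprema can be taken over countable sets.

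\section{Comparison theorems}\label{sec:compare}

Let $(Y_1,V_1),\ldots,(Y_N,V_N)$ be independent pairs, where each $V_i\in\R^p$ is integrable and has the same law as $-V_i$. The dependence between $V_i$ and $Y_i$ is arbitrary.

\begin{theorem}\label{thm:compare}
Let $T\subset\R^p$ be bounded and let $f_i(u)=f_i(u,Y_i)$ be bounded real functions such that for all $u,v\in T$, w.p.~1,
\begin{equation}\label{eq:dom}
|f_i(u)-f_i(v)|\le \E\bigl[\,|V_i\tp(u-v)|\bigm|Y_i\bigr].
\end{equation}
Then
\[
\E\sup_{u\in T}\sum_{i\le N}\dev{f_i(u)}\le 2\,\E\sup_{u\in T}\sum_{i\le N}V_i\tp u .
\]
\end{theorem}

For functions that are Lipschitz in the $\ell_\infty$ norm, \eqref{eq:dom} is checked by means of
\begin{equation}\label{eq:jensen}
\norm{t}_\infty\le\E\Bigl|\sum_{j\le k}\rx_jt_j\Bigr|,\qquad t\in\R^k,
\end{equation}
which holds because $t_l=\E[\rx_l\sum_j\rx_jt_j]$ for each $l$.

The next result is not used later. It contains Theorem 2.1 of \cite{Chi}, without the condition that $h_i$ vanish on the coordinate hyperplanes. With $\Phi(x)=x$ and the triangle inequality, it gives Theorem 2.2 of \cite{Chi} with the constant $2$ in place of $3^k+3^{k-1}-2^k$. A related inequality for the Euclidean norm is \cite[Theorem E.1]{Lei}.

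\begin{theorem}\label{thm:rad}
Let $T\subset(\R^k)^N$ be bounded. Let $h_i:\R^k\to\R$ satisfy $h_i(0)=0$ and $|h_i(s)-h_i(t)|\le M_i\norm{s-t}_\infty$. Put
\[
U=\sup_{t\in T}\sum_i\rx_ih_i(t_i),\qquad U'=\sup_{t\in T}\sum_{i,j}M_i\rx_{ij}t_{ij}.
\]
Then for convex nondecreasing $G:\R\to\R$ and $\Phi:[0,\infty)\to\R$,
\[
\E G(U)\le\E G(U'),\qquad
\E\Phi\Bigl(\frac12\sup_{t\in T}\Bigl|\sum_i\rx_ih_i(t_i)\Bigr|\Bigr)\le\E\Phi\bigl((U')^+\bigr).
\]
\end{theorem}

\subsection{Proofs}
For a bounded function $a$ on $T$, write $a^*(x)=\sup_{u\in T}\{a(u)+x\tp u\}$. Whatever the sign of $x\tp(u-v)$,
\begin{equation}\label{eq:two}
a(u)+a(v)+|x\tp(u-v)|\le a^*(x)+a^*(-x),\qquad u,v\in T.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
By monotone convergence we may take $T$ finite. Fix $i$, omit it from the notation, and let $a:T\to\R$ be nonrandom. Let $\tau=\tau(Y)$ be the first maximizer of $a+\dev{f}$ in a fixed ordering of $T$, and let $\tau'$ be a copy of $\tau$ independent of $(Y,V)$. With $m(u)=\E f(u,Y)$ we have $\E m(\tau)=\E m(\tau')=\E f(\tau',Y)$. Therefore
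\begin{align*}
\E\max_{u\in T}\{a(u)+\dev{f(u)}\}
&=\E\bigl[a(\tau)+f(\tau,Y)-f(\tau',Y)\bigr]\\
&\le\tfrac12\,\E\bigl[a(\tau)+a(\tau')+2|V\tp(\tau-\tau')|\bigr]\\
&\le\E\max_{u\in T}\{a(u)+2V\tp u\}.
\end{align*}
The second line uses $\E a(\tau)=\E a(\tau')$ and \eqref{eq:dom}: given $(Y,\tau')$, both $\tau$ and $\tau'$ are fixed, and $V$ has its conditional law given $Y$. The third uses \eqref{eq:two} with $x=2V$ and the symmetry of $V$.

For $i=1,\ldots,N$ in turn, apply this inequality conditionally on all pairs other than the $i$th, with $a(u)=\sum_{l<i}2V_l\tp u+\sum_{l>i}\dev{f_l(u)}$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
Define $V_i$ by $V_i\tp t=M_i\sum_j\rx_{ij}t_{ij}$. As in \cite{Maurer}, for bounded $a$, \eqref{eq:jensen} and \eqref{eq:two} give
\[
2\,\E\sup_t\{a(t)+\rx_ih_i(t_i)\}=\sup_{s,t}\{a(s)+a(t)+h_i(s_i)-h_i(t_i)\}\le 2\,\E a^*(V_i).
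\]
Replacing one summand at a time, we get, on any bounded index set,
\[
\E\sup_t\Bigl\{a(t)+\sum_i\rx_ih_i(t_i)\Bigr\}\le\E\sup_t\Bigl\{a(t)+\sum_iV_i\tp t\Bigr\}.
\]
We now use the shift $a$ to pass to convex functions, as is done in \cite{vH}. Given $c\in\R$, take the index set $T\cup\{0\}$. Let $a$ vanish off $0$, with $a(0)=c$ if $0\notin T$ and $a(0)=c^+$ if $0\in T$. The inequality becomes $\E\max(c,U)\le\E\max(c,U')$. On the finitely many values of $U$ and $U'$, linear interpolation shows that $G$ is a constant plus a nonnegative combination of functions $\max(c,\cdot)$. This proves the first claim.

For the second, $\sup_t|\sum_i\rx_ih_i(t_i)|\le U^++\widetilde U^+$, where $\widetilde U$ is $U$ with all signs reversed and has the same law as $U$. By convexity the left side of the claim is at most $\E\Phi(U^+)$. Now take $G(x)=\Phi(x^+)$.
\end{proof}

\section{Stochastic Lipschitz continuity}\label{sec:lip}

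Let $Y_1,\ldots,Y_N$ be independent with values in a measurable space $\mathcal Y$. Let $Z_i$ be fixed $k\times p$ matrices with rows $Z_{ij}\tp$ and entries $Z_{ijh}$, and let $D\subset\R^p$ be bounded. The losses $\gamma_i:\R^k\times\mathcal Y\to\R$ satisfy the same assumption as in \cite{Chi}.

\begin{assumption}\label{a:loss}
Each $\gamma_i(\cdot,y)$ is differentiable, and there are $F_1,F_2<\infty$ such that for all $i,j,s,t,y$,
\[
|\partial_j\gamma_i(t,y)|\le F_1,\qquad
|\partial_j\gamma_i(s,y)-\partial_j\gamma_i(t,y)|\le F_2\norm{s-t}_\infty .
\]
\end{assumption}

Put
\begin{gather*}
M_Z=\max_{i,j,h}|Z_{ijh}|,\qquad R_D=\sup_{u,v\in D}\norm{u-v}_1,\qquad \sigma^2=\max_{h\le p}\sum_{i,j}Z_{ijh}^2,\\
\phi_0=\min(2F_1,F_2M_ZR_D),\qquad H=kM_ZF_2R_D\,\sigma\sqrt{2\ln(2p)},
\end{gather*}
and $\Gamma(u,v)=\sum_{i\le N}\dev{\gamma_i(Z_iu,Y_i)-\gamma_i(Z_iv,Y_i)}$.

\begin{theorem}[Local and global stochastic Lipschitz continuity]\label{thm:main}
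Let Assumption \ref{a:loss} hold and fix $\theta\in D$. There is a process $\xi(u,v)\in\R^p$ with
\begin{equation}\label{eq:taylor}
\Gamma(u,v)=\sum_{i,j}\dev{\partial_j\gamma_i(Z_i\theta,Y_i)}Z_{ij}\tp(u-v)+\xi(u,v)\tp(u-v),\qquad u,v\in D,
\end{equation}
such that for every $q\in(0,1)$, each of the following holds w.p.~at least $1-q$:
\begin{align}
\sup_{u,v\in D}\norm{\xi(u,v)}_\infty&\le 2H+\phi_0\,\sigma\sqrt{2k\ln(2p/q)},\label{eq:rem}\\
\sup_{u\ne v\in D}\frac{|\Gamma(u,v)|}{\norm{u-v}_1}&\le 2H+F_1\,\sigma\sqrt{2k\ln(2p/q)}.\label{eq:lip}
\end{align}
\end{theorem}

To compare this with \cite{Chi}, let $\sigma_*^2=\sum_j\max_h\sum_iZ_{ijh}^2\ge\sigma^2$ and
\begin{gather*}
Q(q)=A\sigma_*\sqrt{\ln(2p)}+B\sigma\sqrt{\ln(p/q)}+C\ln(p/q),\\
A=4\sqrt{2k}\,k\beta_kM_ZF_2R_D,\qquad B=\sqrt{2k}\,M_Z\phi_0,\qquad C=8kM_Z\phi_0,
\end{gather*}
where $\beta_k\ge1$ is the constant of \cite[Theorem 2.2]{Chi}. Theorem 3.1 of \cite{Chi} concerns $v=\theta$. It bounds the left side of \eqref{eq:rem} by $Q(q)$ w.p.~at least $1-q$, and that of \eqref{eq:lip} by $Q(q)+F_1\sigma\sqrt{2k\ln(2p/q')}$ w.p.~at least $1-q-q'$. Theorem 3.2 there lets $v$ vary, with $2\beta_{2k}$ for $\beta_k$ and with $B$ and $C$ at least as large.

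In both cases the first term of $Q$ is at least $4H$. Hence \eqref{eq:lip}, with $q'$ for $q$, implies both of Chi's Lipschitz bounds. Since $\phi_0\sigma\sqrt{2k\ln2}\le H$, the right side of \eqref{eq:rem} is at most
\[
3H+\sqrt{2k}\,\phi_0\,\sigma\sqrt{\ln(p/q)}.
\]
This gives both remainder bounds as printed when $M_Z\ge1$, and with $B/M_Z$ in place of $B$ for every $M_Z>0$. The term with $C$ is never needed. The change in $B$ corrects a slip in \cite{Chi}, as explained in the Appendix.

\subsection{Preliminaries}\label{sec:prelim}
McDiarmid's inequality \cite{McD} states that if $W$ is a measurable function of independent variables $Y_1,\ldots,Y_N$, and changing $Y_i$ alone changes $W$ by at most $2b_i$, then
\begin{equation}\label{eq:mcd}
\prob\Bigl\{W>\E W+\sqrt{2s\textstyle\sum_ib_i^2}\Bigr\}\le e^{-s},\qquad s>0.
\end{equation}
We also use the standard maximal inequality (cf.\ \cite[Lemma 5.2]{Massart}): for fixed $z_1,\ldots,z_n\in\R^p$ and $c^2=\max_h\sum_lz_{lh}^2$,
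\begin{equation}\label{eq:max}
\E\Bigl\|\sum_l\rx_lz_l\Bigr\|_\infty\le c\sqrt{2\ln(2p)}.
\end{equation}
Indeed, if $x$ is the left side, Jensen's inequality gives $e^{\lambda x}\le 2\sum_h\prod_l\cosh(\lambda z_{lh})\le 2pe^{\lambda^2c^2/2}$ for all $\lambda>0$, and one optimizes in $\lambda$.

\begin{lemma}\label{lem:tail}
Let $(Y_i,V_i)$ be as in Section \ref{sec:compare}, and suppose $\norm{u-\theta}_1\le R$ for all $u\in T$. Let $f_i(u)=f_i(u,Y_i)\in\R^p$ have coordinates $f_{ih}$ that satisfy \eqref{eq:dom} and $|f_{ih}|\le b_{ih}$ on $T$, where the $b_{ih}$ are constants with $\sum_ib_{ih}^2\le b^2$ for all $h$. Then w.p.~at least $1-q$,
\[
\sup_{u\in T}\Bigl\|\sum_i\dev{f_i(u)}\Bigr\|_\infty\le 2R\,\E\Bigl\|\sum_iV_i\Bigr\|_\infty+b\sqrt{2\ln(2p/q)}.
\]
\end{lemma}

\begin{proof}
The left side is the largest of the $2p$ variables $W=\sup_u\sum_i\dev{\pm f_{ih}(u)}$. By Theorem \ref{thm:compare} and $\E V_i=0$, each satisfies
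\[
\E W\le2\,\E\sup_{u\in T}\sum_iV_i\tp(u-\theta)\le2R\,\E\Bigl\|\sum_iV_i\Bigr\|_\infty.
\]
Changing $Y_i$ changes $W$ by at most $2b_{ih}$. Apply \eqref{eq:mcd} with $s=\ln(2p/q)$ and take a union bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $T$ be the convex hull of $D$, so that $\norm{w-\theta}_1\le R_D$ for $w\in T$. Let
\[
f_i(w)=\sum_{j\le k}\partial_j\gamma_i(Z_iw,Y_i)Z_{ij},\qquad
V_i=kM_ZF_2\sum_{j\le k}\rx_{ij}Z_{ij}.
\]
Since $f_i$ is the gradient of $w\mapsto\gamma_i(Z_iw,Y_i)$ and is bounded and continuous,
\begin{equation}\label{eq:ftc}
\Gamma(u,v)=\int_0^1\sum_i\dev{f_i(v+t(u-v))}\tp(u-v)\dd t .
\end{equation}
Thus \eqref{eq:taylor} holds with $\xi(u,v)=\int_0^1\sum_i\dev{f_i(v+t(u-v))-f_i(\theta)}\dd t$.

By Assumption \ref{a:loss} and \eqref{eq:jensen},
\[
\norm{f_i(u)-f_i(v)}_\infty\le kM_ZF_2\norm{Z_i(u-v)}_\infty\le\E|V_i\tp(u-v)|.
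\]
As $V_i$ is independent of $Y_i$, the coordinates of $f_i$ and of $f_i-f_i(\theta)$ satisfy \eqref{eq:dom}. By \eqref{eq:max}, $R_D\,\E\norm{\sum_iV_i}_\infty\le H$. Finally, for $w\in T$,
\[
|f_{ih}(w)-f_{ih}(\theta)|\le\phi_0\sum_j|Z_{ijh}|,\qquad
|f_{ih}(w)|\le F_1\sum_j|Z_{ijh}|,
\]
and $\sum_i(\sum_j|Z_{ijh}|)^2\le k\sigma^2$. Lemma \ref{lem:tail} for $f_i-f_i(\theta)$, with $b=\phi_0\sigma\sqrt k$, gives \eqref{eq:rem}. The same lemma for $f_i$, with $b=F_1\sigma\sqrt k$, gives \eqref{eq:lip} by \eqref{eq:ftc}. \qed

\section{Lasso with several linear indices}\label{sec:lasso}

Let $X$ be a fixed $N\times m$ matrix with rows $X_i\tp$. Let $p=km$, and for $u=(u_1,\ldots,u_k)$ with $u_j\in\R^m$, let $Z_iu=(X_i\tp u_1,\ldots,X_i\tp u_k)$. Fix $\theta\in D$ and suppose $S=\max_j|\spt(\theta_j)|$ satisfies $1\le S<m/2$. Let $\sigma_{X,S}$ be the maximum of $\norm{Xv}_2$ over unit vectors with $|\spt(v)|\le S$.

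\begin{theorem}\label{thm:lasso}
Suppose that for some $q\in(0,1)$, $K>1$ and $\kappa,C_\gamma,M_q>0$,
\begin{itemize}
\item[1)] $\norm{Xv}_2\ge\kappa\sqrt N\norm{\pi_Jv}_2$ whenever $|J|\le2S$ and $\norm{\pi_{J^c}v}_1\le K\norm{\pi_Jv}_1$;
\item[2)] $\E[\gamma_i(Z_iu,Y_i)-\gamma_i(Z_i\theta,Y_i)]\ge C_\gamma\norm{Z_i(u-\theta)}_2^2$ for all $i\le N$ and $u\in D$;
\item[3)] w.p.~at least $1-q$, $|\Gamma(u,\theta)|\le M_q\norm{u-\theta}_1$ for all $u\in D$.
\end{itemize}
Put
\[
\lambda=\frac{(K+1)M_q}{K-1},\qquad L_N=\frac{2M_qK}{N\kappa^2C_\gamma(K-1)},\qquad \rho=\frac{\sigma_{X,S}}{\kappa\sqrt N}.
\]
Then w.p.~at least $1-q$, every minimizer $\widehat\theta$ of $\sum_i\gamma_i(Z_iu,Y_i)+\lambda\norm{u}_1$ over $D$ satisfies
\[
\norm{\widehat\theta-\theta}_2^2\le kL_N^2S\,(1+K^2)\Bigl(1+\tfrac14\rho\sqrt k\,\mathbf 1\{k>1\}\Bigr)^2 .
\]
\end{theorem}

The right side is at most $kL_N^2S\,[2+K^2+2(1+K^2)(1+k\rho^2)\mathbf 1\{k>1\}]$, the bound in \cite[Theorem 4.1]{Chi}. Under Assumption \ref{a:loss}, Condition 3) is supplied by \eqref{eq:lip}. The proof keeps Chi's device of moving an error vector into the cone of Condition 1), but treats all $k$ blocks at once.

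\subsection{Proof of Theorem \ref{thm:lasso}}
Work on the event in 3). Let $\Delta_j=\widehat\theta_j-\theta_j$, choose $A_j\supset\spt(\theta_j)$ with $|A_j|=S$, and put
\[
a_j=\norm{\pi_{A_j}\Delta_j}_1,\quad b_j=\norm{\pi_{A_j^c}\Delta_j}_1,\quad
r_j=\frac{\norm{X\Delta_j}_2}{\kappa\sqrt N},\quad d_j=\frac{(b_j/K-a_j)^+}{\sqrt S}.
\]
By 2), 3) and the minimality of $\widehat\theta$, we have $C_\gamma\sum_j\norm{X\Delta_j}_2^2\le\sum_j[M_q(a_j+b_j)+\lambda(a_j-b_j)]$, that is,
\[
\sum_jr_j^2\le L_N\sum_j(a_j-b_j/K).
\]
In particular $d_1=0$ if $k=1$. Next, $a_j-b_j/K\le\sqrt S(r_j-d_j)$. This is clear if $d_j>0$, and follows from 1) and the Cauchy--Schwarz inequality if $d_j=0$. With $\eta=L_N\sqrt S$ we get $\sum_jr_j^2+\eta\sum_jd_j\le\eta\sum_jr_j$, and hence
\begin{equation}\label{eq:rd}
\norm{r}_2\le\eta\sqrt k,\qquad \norm{d}_2\le\sum_jd_j\le\tfrac14k\eta\,\mathbf 1\{k>1\}.
\end{equation}

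Obtain $w_j$ from $\Delta_j$ by increasing the absolute value of each coordinate in $A_j$ by $d_j/\sqrt S$. Then $\norm{\pi_{A_j^c}w_j}_1\le K\norm{\pi_{A_j}w_j}_1$ and $\norm{Xw_j}_2\le\kappa\sqrt N(r_j+\rho d_j)$. Let $B_j$ consist of $A_j$ and the indices of the $S$ largest other coordinates of $w_j$ in absolute value. As in \cite{BRT,CT},
\[
\norm{\pi_{B_j^c}w_j}_2^2\le\norm{\pi_{B_j^c}w_j}_\infty\norm{\pi_{B_j^c}w_j}_1\le\norm{\pi_{A_j^c}w_j}_1^2/S\le K^2\norm{\pi_{B_j}w_j}_2^2 .
\]
Condition 1) with $J=B_j$ now gives $\norm{\Delta_j}_2\le\norm{w_j}_2\le\sqrt{1+K^2}\,(r_j+\rho d_j)$. Take the $\ell_2$ norm over $j$ and use \eqref{eq:rd}. \qed

\section{Hidden covariates}\label{sec:hidden}

Let $(\omega_i,Y_i)$, $i\le N$, be independent, with only $Y_i$ observed. At parameter $u$, their densities with respect to $\mu_i\times\nu_i$ are $g_i(x_i(z)\tp u)k_i(z,y)/c_i(u)$, where $x_i(z)\in\R^p$ and $c_i(u)$ is the normalizing constant. The true parameter $\theta$ lies in a bounded set $D$. The negative log-likelihood is
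\[
\ell(u)=-\sum_i\ln\int g_i(x_i(z)\tp u)k_i(z,Y_i)\,\mu_i(\mathrm dz)+\sum_i\ln c_i(u).
\]
In this section, $X_i=x_i(\omega_i)$, $S_X=\max_h(\sum_iX_{ih}^2)^{1/2}$ and $R_D=\sup_{u\in D}\norm{u-\theta}_1$.

\begin{assumption}\label{a:hidden}
For all $i$, $\norm{X_i}_\infty\le M_X$ w.p.~1, and $g_i$ is differentiable with
\[
0<A_g\le g_i\le B_g<\infty,\qquad |g_i'|\le F_1,\qquad |g_i'(s)-g_i'(t)|\le F_2|s-t|.
\]
\end{assumption}

Put $\psi_1=F_1/A_g$, $\psi_2=F_2M_X/(2A_g)$, $r=B_g/A_g$ and
\[
\Lambda=(2\psi_2+\psi_1^2M_X)\min(r,\,1+r\psi_1M_XR_D).
\]

\begin{theorem}\label{thm:hidden}
Under Assumption \ref{a:hidden}, for $q\in(0,1)$, w.p.~at least $1-q$,
\[
\sup_{u\ne v\in D}\frac{|\dev{\ell(u)-\ell(v)}|}{\norm{u-v}_1}\le
2\Lambda R_D\,\E S_X\sqrt{2\ln(2p)}+\psi_1M_X\sqrt{2N\ln(2p/q)}.
\]
\end{theorem}

Theorem 5.1 of \cite{Chi} treats $v=\theta$. Its bound consists of these two terms, with a constant $A'$ in place of $\Lambda$, and two further nonnegative terms. We check in the Appendix that $\Lambda\le A'$, so that theorem follows.

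\subsection{Proof of Theorem \ref{thm:hidden}}
Let $\E_i$ denote integration against the conditional law of $\omega_i$ given $Y_i$. After discarding a null set of values of $Y_i$, this law is given by Bayes' formula and is carried by $\{\norm{X_i}_\infty\le M_X\}$. Up to a nonrandom term, $\ell(u)-\ell(\theta)$ equals $-\sum_i\ln m_i(u)$, where
\[
m_i(u)=\E_i\,\frac{g_i(X_i\tp u)}{g_i(X_i\tp\theta)},\qquad
\nabla m_i(u)=\E_i\,\frac{g_i'(X_i\tp u)X_i}{g_i(X_i\tp\theta)} .
\]
Let $f_i=\nabla m_i/m_i$ and let $T$ be the convex hull of $D$. Since $|g_i'|\le\psi_1g_i$, we have $\norm{f_i}_\infty\le\psi_1M_X$. With $\delta=\E_i|X_i\tp(u-v)|$,
\[
|m_i(u)-m_i(v)|\le\psi_1\delta,\qquad\norm{\nabla m_i(u)-\nabla m_i(v)}_\infty\le2\psi_2\delta .
\]
Also $1/m_i\le r$ and $m_i(\theta)=1$, so $1/m_i=1+(1-m_i)/m_i\le1+r\psi_1M_XR_D$ on $T$. The identity
\[
f_i(u)-f_i(v)=\frac{\nabla m_i(u)-\nabla m_i(v)-f_i(v)\,(m_i(u)-m_i(v))}{m_i(u)}
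\]
therefore gives $\norm{f_i(u)-f_i(v)}_\infty\le\Lambda\delta$ on $T$. This is \eqref{eq:dom} with $V_i=\Lambda\rx_iX_i$. By \eqref{eq:max}, applied given $X_1,\ldots,X_N$, we have $\E\norm{\sum_iV_i}_\infty\le\Lambda\,\E S_X\sqrt{2\ln(2p)}$. Apply Lemma \ref{lem:tail} with $b=\psi_1M_X\sqrt N$, and integrate along segments as in \eqref{eq:ftc}. \qed

\begin{thebibliography}{99}
\bibitem{BRT} P.~J. Bickel, Y. Ritov and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} \textbf{37}, 1705--1732.
\bibitem{BE} O. Bousquet and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} \textbf{2}, 499--526.
\bibitem{CT} E. Cand\`es and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} \textbf{35}, 2313--2351.
\bibitem{Chi0} Z. Chi (2010). A local stochastic Lipschitz condition with application to Lasso for high dimensional generalized linear models. arXiv:1009.1052.
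\bibitem{Chi} Z. Chi (2010). Stochastic Lipschitz continuity for high dimensional Lasso with multiple linear covariate structures or hidden linear covariates. arXiv:1011.1384.
\bibitem{FSS} D.~J. Foster, A. Sekhari and K. Sridharan (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.
\bibitem{KC} E.~M. Khribch and B.-E. Ch\'erief-Abdellatif (2026). Convex order under a tail envelope. arXiv:2612.04017.
\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\bibitem{Lei} Y. Lei, T. Yang, Y. Ying and D.-X. Zhou (2023). Generalization analysis for contrastive representation learning. arXiv:2302.12383.
\bibitem{Massart} P. Massart (2000). Some applications of concentration inequalities to statistics. \emph{Ann. Fac. Sci. Toulouse Math.} \textbf{9}, 245--303.
\bibitem{Maurer} A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.
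\bibitem{McD} C. McDiarmid (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge Univ. Press.
\bibitem{MZ} R. Meir and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} \textbf{4}, 839--860.
\bibitem{vdG08} S. van de Geer (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} \textbf{36}, 614--645.
\bibitem{vdG13} S. van de Geer (2012). Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703.
\bibitem{vH} R. van Handel (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
\end{thebibliography}

\section*{Appendix: comparison of constants}

The two arguments below serve only to relate our statements to those of \cite{Chi}.

\begin{proof}[Proof that $B$ must be corrected when $M_Z<1$]
In \cite{Chi}, $M_Z\phi_0$ bounds the product of a difference quotient and an entry $Z_{ijh}$. The variance estimate there uses it as a bound for the quotient alone, for which the correct bound is $\phi_0$. That proof therefore yields $B/M_Z$, as ours does.

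To see that the printed value can fail, take $k=p=1$, $D=[0,1]$, $\theta=0$ and $Z_i=N^{-1/2}$. Let $Y_i$ be uniform on $\mathcal Y=\{-1,1\}$ and $\gamma_i(t,y)=y(1-\cos(\sqrt N\,t))$. Then $F_1=\sqrt N$, $F_2=N$ and $\sigma=\sigma_*=M_Z\phi_0=1$, so
\[
Q(q)=4\beta_1\sqrt{2N\ln2}+\sqrt{2\ln(1/q)}+8\ln(1/q).
\]
Identity \eqref{eq:taylor} forces $\xi(1,0)=(1-\cos1)\sum_iY_i$. By the central limit theorem, $\prob\{|\xi(1,0)|>Q(q)\}$ tends, as $N\to\infty$, to a positive limit that does not depend on $q$. For $q$ below this limit and $N$ large, the printed remainder bound is false. The same example applies to its global form.
\end{proof}

\begin{proof}[Proof that $\Lambda\le A'$]
The constant, called $A$ in \cite[Theorem 5.1]{Chi}, is
\[
A'=2\psi_2(1+\psi_6)+(\psi_1+2\psi_2R_D+2\psi_3)(\psi_5+\psi_6).
\]
Here $\psi_3,\psi_6\ge0$ and $\psi_5=2\psi_1M_X\varrho_1$, where $\varrho_1$ is the maximum of $|\varrho'|$ on $[1/r-1,\,r-1]$ and
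\[
\varrho(z)=z^{-1}\ln(1+z)-1=\int_0^1\frac{\mathrm dt}{1+tz}-1 .
\]
At $z=1/r-1\le0$, the function $(1+tz)^{-2}$ is nondecreasing in $t$, so
\[
\varrho_1\ge\int_0^1\frac{t\dd t}{(1+tz)^2}\ge\frac12\int_0^1\frac{\mathrm dt}{(1+tz)^2}=\frac r2 .
\]
Hence $\psi_5\ge r\psi_1M_X$, and
\[
\Lambda\le2\psi_2(1+r\psi_1M_XR_D)+r\psi_1^2M_X\le2\psi_2+(\psi_1+2\psi_2R_D)\psi_5\le A'.\qedhere
\]
\end{proof}

\end{document}
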